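# A Sharp Criterion for the Well-Posedness of Sweeping Processes with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the integrable kernels $b$ for which the sweeping process $\dot u\in-N_{C(t)}(u+b*u)$ is well posed. The criterion is the divergence of a logarithmic integral, of Denjoy–Carleman type, which measures how far the material is from being passive. When the integral diverges, existence and uniqueness hold in every Hilbert space, for prox-regular sets and history-dependent perturbations, without compactness or differentiability of the kernel. When it converges, uniqueness fails for moving discs in the plane and for translates of a fixed convex set, and existence fails in $\ell^2$. The same criterion decides the well-posedness of a viscoelastic layer with Tresca friction.

## 1 Introduction

Moreau's sweeping process [17] describes a point dragged by a moving set. It is the basic model for dry friction and plasticity, and its existence theory extends from convex to uniformly prox-regular sets [9, 22].

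Memory has mostly entered this theory as an additive perturbation of the velocity. Integral perturbations were studied in [5, 7, 23], and together with multivalued terms in [13]. Godoy, Torres-Valdebenito and Vilches [10] treated general history-dependent operators by a fixed-point argument. Other variants put the velocity inside the normal cone [18] or replace it by a delay term [1].

The motivation in [10] is frictional contact for a viscoelastic body with long memory. In that model the memory acts inside the constraint. For a linear constitutive law, and with an additional perturbation $\mathcal R$, the problem is

$$\dot u(t)\in-N_{C(t)}\big(u(t)+(b*u)(t)\big)+\mathcal R(u)(t)\quad\text{a.e. on }I=[0,T],\qquad u(0)=u_0,\tag{1}$$

where $(b*u)(t)=\int_0^tb(t-s)u(s)\,ds$. Its basic case is

$$\dot u(t)\in-N_{C(t)}\big(u(t)+(b*u)(t)\big),\qquad u(0)=0\in C(0).\tag{2}$$

In [10] the memory is moved out of the normal cone by differentiating the kernel, which is assumed to lie in $W^{1,2}$. Differentiable kernels are also required in [21] and in Betz's theory of rate-independent systems with a history variable [4].

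With the relaxation function $G(t)=\mathrm{Id}+\int_0^tb$, problem (2) becomes the Volterra inclusion $w+G*N_C(w)\ni0$ for $w=u+b*u$. For such inclusions with monotone operators, classical work gives sufficient conditions on the kernel, mainly of positivity or bounded-variation type [3, 8, 12, 15, 16]. Passivity plays the same role in [6]. We know of no earlier necessary and sufficient condition for existence or uniqueness in (2).

This paper gives one. The Laplace transform of $G$ is $\hat G(z)=(\mathrm{Id}+\hat b(z))/z$. For $\lambda>0$, define the *passivity defect*

$$\eta(\lambda):=\sup\big\{-\operatorname{Re}\langle\hat G(\lambda+i\omega)\xi,\xi\rangle:\ \omega\in\mathbb R,\ \|\xi\|\le1\big\}\ge0,$$

where $\xi$ ranges over the complexified space. This is the least viscosity that makes the material passive when work is discounted by $e^{-2\lambda t}$. With $\log0=-\infty$, the criterion is

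$$\int_1^\infty\frac{\log\eta(\lambda)}{\lambda^2}\,d\lambda=-\infty.\tag{3}$$

**Theorem 1.1.** *Let $b\in L^1(\mathbb R_+;\mathbb R)$ and $T>0$. Consider* (2) *for moving sets that are Lipschitz in the Hausdorff distance. The following assertions are equivalent.*

- (a) *Condition* (3) *holds.*
- (b) *In every Hilbert space, there is exactly one solution whenever the sets $C(t)$ are $\rho$-uniformly prox-regular for some $\rho>0$.*
- (c) *There is at most one solution whenever the sets $C(t)$ are closed discs in $\mathbb R^2$, radius zero being allowed.*
- (d) *There is at most one solution whenever $C(t)=f(t)-Z$, with $Z\subset\ell^2$ compact and convex.*
- (e) *There is at least one solution whenever the sets $C(t)\subset\ell^2$ are bounded, closed and convex.*

The theorem follows from Theorems 4.1, 5.1, 5.2 and 6.1. The first and the last of these also cover operator-valued kernels.

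For a nonnegative nonincreasing kernel, (3) reduces to $\int_0^1dt/(t(1+b(t)))=\infty$. Thus the singularity $\log(1/t)$ is admissible, whereas $\log^{\gamma}(1/t)$ is not for any $\gamma>1$. Condition (3) also fails for some arbitrarily small kernels that are Hölder continuous of every order below one. For these kernels $u\mapsto b*u$ is history-dependent in the sense of [10]. Hence translating a convex moving set by a small linear history-dependent operator can destroy both existence and uniqueness.

Several ideas are borrowed. The frequency-domain energy estimate comes from the Volterra literature cited above, and integrals such as (3) come from the theory of quasi-analyticity [14]. Cascades of modes accumulating at the initial time go back to counterexamples such as that of Pliś [19]. Ballard [2] gave a non-uniqueness example for Coulomb friction without memory. Non-existence caused by a perturbation escaping to infinitely many directions is modeled on the failure of Peano's theorem [11].

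Section 2 develops a substitute for Gronwall's lemma, and Section 3 lists the assumptions. Well-posedness is proved in Section 4. Sections 5 and 6 contain the converse results. Section 7 evaluates the criterion for concrete kernels, and Section 8 treats the contact problem.

## 2 Preliminaries

Let $\mathcal H\ne\{0\}$ be a real Hilbert space with complexification $\mathcal H_{\mathbb C}$. Complex inner products are linear in the first variable. A *kernel* is a Bochner integrable map $b\colon\mathbb R_+\to\mathcal L(\mathcal H)$, and $\hat b(z)=\int_0^\infty e^{-zt}b(t)\,dt$. For a scalar kernel, $\eta$ does not depend on $\mathcal H$. Solutions are always absolutely continuous.

### 2.1 Variational Analysis Tools

We write $N_S(x)$ for the proximal normal cone, which is empty if $x\notin S$. A closed set $S$ is $\rho$-*uniformly prox-regular* [20] if

$$\langle\nu,y-x\rangle\le\frac{\|\nu\|}{2\rho}\|y-x\|^2\qquad\text{for all }x,y\in S,\ \nu\in N_S(x).\tag{4}$$

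We use the following result of Edmond and Thibault [9, Proposition 1], also stated in [10, Proposition 4.1].

**Proposition 2.1.** *Let the sets $C(t)$ be nonempty, closed and $\rho$-uniformly prox-regular. Assume that $\operatorname{Haus}(C(t),C(s))\le\int_s^t\zeta$ for $s\le t$, where $\zeta\in L^1(I)$. For every $h\in L^1(I;\mathcal H)$ and $x_0\in C(0)$, the problem $\dot x\in-N_{C(t)}(x)+h$, $x(0)=x_0$, has a unique solution. It satisfies $\|\dot x-h\|\le\|h\|+\zeta$ a.e.*

### 2.2 Frequency-Domain Tools

Fix $\lambda_*\ge2$ such that $\int_0^\infty e^{-\lambda_*t}\|b(t)\|\,dt\le1/4$. Then $\|\hat G(z)\|\le5/(4|z|)<1$ for $\operatorname{Re}z\ge\lambda_*$. For $s>0$, put

$$\ell(s):=\inf\{\lambda\ge\lambda_*:\ \eta(\lambda)\le e^{-s}\}.$$

**Lemma 2.1.**

- (i) *The function $\eta$ is continuous and nonincreasing, and tends to $0$ at infinity.*
- (ii) *If $\lambda\ge\lambda_*$, $\operatorname{Re}z=2\lambda$ and $\|\xi\|=1$, then $\operatorname{Re}\langle\hat G(z)\xi,\xi\rangle\ge\dfrac{\lambda}{4\pi|z|^2}-\eta(\lambda)$.*
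- (iii) *The function $\ell$ is nondecreasing, and* (3) *holds if and only if $\int_0^\infty ds/\ell(s)=\infty$.*
- (iv) *For every $T_0>0$, the validity of* (3) *depends only on $b|_{[0,T_0]}$.*

*Proof.* On each half-plane $\operatorname{Re}z\ge\lambda>0$, the map $\hat G$ is bounded and uniformly continuous, and it vanishes at infinity. Hence $\eta$ is continuous and tends to $0$. For a unit vector $\xi$, the function
$$h(z)=\operatorname{Re}\langle\hat G(z)\xi,\xi\rangle+\eta(\lambda)$$
is bounded and harmonic in this half-plane, and nonnegative on its boundary. By Poisson's formula it is nonnegative inside. This proves (i).

If $\lambda\ge\lambda_*$ and $|y|\le\lambda$, then $h(\lambda+iy)\ge\frac1{2\lambda}-\frac1{4\lambda}$. For $z=2\lambda+i\omega$, Poisson's formula gives
$$h(z)\ge\frac1{4\lambda}\int_{-\lambda}^{\lambda}\frac{\lambda\,dy}{\pi(\lambda^2+(\omega-y)^2)}\ge\frac{\lambda}{4\pi|z|^2},$$
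which is (ii). Assertion (iii) follows from Fubini's theorem:
$$\int_{\lambda_*}^\infty\frac{\log(1/\eta(\lambda))}{\lambda^2}\,d\lambda=\int_0^\infty\frac{ds}{\ell(s)}.$$

Finally, suppose that (3) fails for $b$. By monotonicity, $\log(1/\eta(\lambda))=o(\lambda)$. A kernel that agrees with $b$ on $[0,T_0]$ has defect $\eta(\lambda)+O(e^{-\lambda T_0})$, which is at least $\eta(\lambda)/2$ for large $\lambda$. So (3) fails for that kernel too. ∎

**Lemma 2.2.** *If $\lambda\ge\lambda_*$, $y\in W^{1,2}(0,t;\mathcal H)$ and $y(0)=0$, then*
$$\frac{e^{-4\lambda t}}{16\pi}\|y(t)\|^2\le\int_0^te^{-4\lambda s}\langle\dot y,y+b*y\rangle\,ds+\eta(\lambda)\int_0^t\|\dot y\|^2ds.$$

*Proof.* Extend $y$ by the constant $y(t)$ after time $t$. The Laplace transforms of $\dot y$ and $y+b*y$ are $z\hat y$ and $\hat G(z)z\hat y$. Apply Plancherel's theorem on the line $\operatorname{Re}z=2\lambda$, together with Lemma 2.1(ii). This shows that the right-hand side is at least $\frac\lambda{4\pi}\int_0^\infty e^{-4\lambda s}\|y\|^2ds$. The contribution of $[t,\infty[$ to this expression is the left-hand side. ∎

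The next lemma takes the place of Gronwall's inequality.

**Lemma 2.3.** *Let $\psi\in L^p(I)$ and $K\in L^1(I)$ be nonnegative. Assume either that $p>1$ and* (3) *holds, or that $p=1$ and $\eta$ vanishes somewhere. Then for every $\epsilon>0$ there is $\delta>0$ with the following property. If $y$ is absolutely continuous, $y(0)=0$, $\|\dot y\|\le\psi$, and*
$$\langle\dot y,y+b*y\rangle\le K\,(m^2+\delta)\quad\text{a.e.},\qquad\text{where } m(t):=\max_{[0,t]}\|y\|,$$
*then $m(T)\le\epsilon$.*

*Proof.* Suppose first that $p>1$. We may assume $p\le2$. Constants $c,c_*$ depend only on $b,p,\psi,K$.

Let $t_0\in I$ and $r\in\,]0,1[$ satisfy $m(t_0)\le r$ and $\delta\le r$. Put $\theta=r^{1/(p-1)}$ and $\lambda=\ell(\log(1/\theta))$, so that $\eta(\lambda)\le\theta$. Define
$$E=\{t\in[t_0,T]:\psi(t)\le1/\theta\},\qquad\tilde y(t)=\int_0^t\mathbf 1_E\,\dot y.$$
Then
$$\|y-\tilde y\|_\infty\le r+\theta^{p-1}\|\psi\|_p^p\le cr,\qquad\eta(\lambda)\int_I\|\dot{\tilde y}\|^2\le\theta^{p-1}\|\psi\|_p^p\le cr.$$
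Consequently $\langle\dot{\tilde y},\tilde y+b*\tilde y\rangle\le K(m^2+r)+cr\psi$ a.e. Since $\tilde y$ vanishes on $[0,t_0]$, Lemma 2.2 applies to $\tilde y(t_0+\cdot)$. For $t\ge t_0$ it gives
$$e^{-4\lambda(t-t_0)}\|y(t)\|^2\le cr+c\int_{t_0}^tK(s)e^{-4\lambda(s-t_0)}m(s)^2ds.$$
The right-hand side is nondecreasing in $t$, and $m(t_0)\le r$. So we may replace $\|y(t)\|$ by $m(t)$. Gronwall's inequality then yields

$$m(t)^2\le c_*\,r\,e^{4\lambda(t-t_0)}\qquad\text{for }t\ge t_0.\tag{5}$$

Let $r_n=\exp(-3^n)$. Choose $n_0$ with $r_{n_0}\le\epsilon$ and $3^{n_0}\ge2\log c_*$. By Lemma 2.1(iii), there is $N$ such that
$$\sum_{n=n_0}^N\frac{3^n}{8\,\ell\big(3^{n+1}/(p-1)\big)}>T.$$
Take $\delta=r_{N+1}$ and suppose that $m(T)>\epsilon$. For $n\ge n_0$, let $t_n$ be the first time at which $m=r_n$. For $n_0\le n\le N$, apply (5) from time $t_{n+1}$ to time $t_n$, with $r=r_{n+1}$. Since $r_n^2/r_{n+1}=\exp(3^n)$, the difference $t_n-t_{n+1}$ is at least the $n$-th term of the above sum. Thus $t_{n_0}>T$, a contradiction.

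If $p=1$, fix $\lambda\ge\lambda_*$ with $\eta(\lambda)=0$. By density, Lemma 2.2 then holds for all $y\in W^{1,1}$ with $y(0)=0$, without its last term. Hence (5) holds with $t_0=0$ and $r=\delta$, and no truncation is needed. ∎

## 3 Technical assumptions

Let $1\le p\le\infty$. We use the following hypotheses.

- $(\mathcal H^b)$ The kernel $b\in L^1(\mathbb R_+;\mathcal L(\mathcal H))$ satisfies (3).
- $(\mathcal H^C_p)$ The sets $C(t)$ are nonempty, closed and $\rho$-uniformly prox-regular. There is $\zeta\in L^p(I)$ such that $\operatorname{Haus}(C(t),C(s))\le\int_s^t\zeta$ for $s\le t$.
- $(\mathcal H^{\mathcal R}_p)$ The operator $\mathcal R$ maps $C(I;\mathcal H)$ into $L^p(I;\mathcal H)$. There are $\alpha\in L^p(I)$ and, for each $r>0$, $\kappa_r\in L^1(I)$ such that, for a.e. $t$,
$$\|\mathcal R(u)(t)\|\le\alpha(t)\Big(1+\max_{[0,t]}\|u\|\Big),\qquad\|\mathcal R(u)(t)-\mathcal R(v)(t)\|\le\kappa_r(t)\max_{[0,t]}\|u-v\|.$$
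 The second inequality is required when $\|u\|_\infty,\|v\|_\infty\le r$.

The pointwise, history-dependent and Volterra perturbations of [10] all satisfy $(\mathcal H^{\mathcal R}_1)$.

## 4 Sweeping Processes with Memory in the Constraint

We first show that the criterion is sufficient. The case $b=0$, $p=1$ recovers the existence and uniqueness assertion of [10, Theorem 4.1].

**Theorem 4.1.** *Assume $(\mathcal H^b)$, $(\mathcal H^C_p)$ and $(\mathcal H^{\mathcal R}_p)$ for some $p>1$. Let $u_0\in C(0)$ satisfy $b(\cdot)u_0\in L^p(I;\mathcal H)$. Then* (1) *has a unique solution, and it belongs to $W^{1,p}(I;\mathcal H)$. If $\eta$ vanishes somewhere, the same holds for $p=1$.*

*Proof.* For $h\ge0$, put $b_h=b\mathbf 1_{]h,\infty[}$ and $\mathcal R_h(u)=\mathcal R(u((\cdot-h)_+))$. Let $(P_h)$ be problem (1) with these data, so that $(P_0)$ is (1).

The values of $b_h*u$ and $\mathcal R_h(u)$ on $[0,t+h]$ depend only on $u|_{[0,t]}$. For $h>0$ we can therefore solve $(P_h)$ on successive intervals of length $h$, by applying Proposition 2.1 to the moving set $C(t)-(b_h*u)(t)$.

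*Claim 1: There is $\psi\in L^p(I)$ such that every solution $u_h$ of $(P_h)$, $h\ge0$, satisfies $\|\dot u_h\|\le\psi$ and $\|\mathcal R_h(u_h)\|\le\psi$.*

*Proof of Claim 1.* We have $(b_h*u_h)'=b_hu_0+b_h*\dot u_h$. Proposition 2.1 therefore gives $\|\dot u_h\|\le\psi_0+\mathcal T\|\dot u_h\|$, where
$$\psi_0=\zeta+\|bu_0\|+2\alpha(1+\|u_0\|),\qquad(\mathcal T\varphi)(t)=(\|b\|*\varphi)(t)+2\alpha(t)\int_0^t\varphi.$$
For $q\in\{1,p\}$, equip $L^q(I)$ with the norm $\|e^{-\mu t}\varphi\|_q$. For every $M>0$, the norm of the positive operator $\mathcal T$ is at most
$$\int_0^\infty e^{-\mu t}\|b\|\,dt+\frac{2M}\mu+2T^{1-1/q}\|\alpha\mathbf 1_{\{\alpha>M\}}\|_q.$$
This is less than $1$ if first $M$ and then $\mu$ are taken large. The function $\psi=\sum_{j\ge0}\mathcal T^j\psi_0$ has the required properties. □

*Claim 2: Problem* (1) *has at most one solution, and $u_h$ converges uniformly as $h\downarrow0$.*

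*Proof of Claim 2.* Put $w_h=u_h+b_h*u_h$ and $\nu_h=\mathcal R_h(u_h)-\dot u_h$. Then $\nu_h\in N_{C(t)}(w_h)$ and $\|\nu_h\|\le2\psi$. By (4), the difference $y=u_h-u_{h'}$ satisfies
$$\langle\dot y,w_h-w_{h'}\rangle\le\frac{2\psi}\rho\|w_h-w_{h'}\|^2+\|\mathcal R_h(u_h)-\mathcal R_{h'}(u_{h'})\|\,\|w_h-w_{h'}\|.$$
Let
$$\delta_h=\|(b-b_h)*u_h\|_\infty+\|u_h-u_h((\cdot-h)_+)\|_\infty.$$
By Claim 1, these numbers are bounded and tend to $\delta_0=0$ as $h\downarrow0$. With $r=\|u_0\|+\|\psi\|_1$ and $m(t)=\max_{[0,t]}\|y\|$, we obtain
$$\langle\dot y,y+b*y\rangle\le c\,(\psi+\kappa_r)\,(m^2+\delta_h+\delta_{h'}),$$
where $c$ is independent of $h,h'$. Lemma 2.3 gives uniqueness for $h=h'=0$, and the Cauchy property as $h,h'\downarrow0$. □

Let $u$ be the limit and put $w=u+b*u$. Then $\|\dot u\|\le\psi$. Also $w_h\to w$ uniformly, so $w(t)\in C(t)$. By Claim 1 and $(\mathcal H^{\mathcal R}_p)$, the functions $\nu_h$ converge weakly in $L^1$ to $\nu=\mathcal R(u)-\dot u$.

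Take a sequence $h\downarrow0$. For a.e. $t$ and every $x\in C(t)$, inequality (4) gives
$$\limsup_h\,\langle\nu_h(t),x-w(t)\rangle\le\frac{\psi(t)}\rho\|x-w(t)\|^2.$$
By Mazur's lemma, convex combinations of the tails of this sequence converge a.e. to $\nu$. Hence $\nu(t)$ satisfies the same bound, and $\nu(t)\in N_{C(t)}(w(t))$ a.e. ∎

**Remark 4.1.** Claim 1 does not use $(\mathcal H^b)$. In finite dimension, the Arzelà–Ascoli theorem and the last step of the proof therefore give existence for every integrable kernel.

## 5 Non-Uniqueness

In this section and the next, we assume that $(\mathcal H^b)$ fails. It suffices to build the counterexamples on a short interval $[0,T_0]$. Indeed, an example of non-uniqueness can be preceded by a period of rest.

Choose $T_0\le T$ with $\int_0^{T_0}\|b\|\le1/101$. By Lemma 2.1(iv), we may assume that $b=0$ after $T_0$. The resolvent kernel $k=\sum_{j\ge1}(-b)^{*j}$ satisfies
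$$\|k\|_1\le\tfrac1{100},\qquad\hat G(z)^{-1}=z(\mathrm{Id}+\hat k(z)).$$
If $u(0)=0$, the relation $w=w(0)+u+b*u$ is equivalent to $\dot u=\dot w+k*\dot w$. We shall repeatedly use the following estimate: if $\|\varphi\|\le S$ a.e. on $[0,s]$, then

$$\int_s^t\|k*\varphi\|\le\frac1{100}\Big(S(t-s)+\int_s^t\|\varphi\|\Big).\tag{6}$$

Set $\epsilon_n=\exp(-2^n)$ and $\lambda_n=\ell(2^n)$, so that $\epsilon_{n+1}=\epsilon_n^2$. By Lemma 2.1,

$$\eta(\lambda_n)=\epsilon_n\ \text{ for large }n,\qquad\sum_n\frac{2^n}{\lambda_n}<\infty.\tag{7}$$

Only indices $n\ge n_0$ are used, with $n_0$ sufficiently large. Constants implied by $O(\cdot)$ are independent of $n$.

By (7) and the next lemma, amplification by fixed powers of $1/\epsilon_n$ takes a summable amount of time.

**Lemma 5.1.** *Let $c_0\in\mathbb C$ and $c_1,c_2\in L^1(\mathbb R_+;\mathbb C)$ satisfy $\|c_1\|_1\le1/100$ and $|c_0|+\|c_2\|_1\le A$. Put*
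$$Lx=\dot x+c_1*\dot x+c_0x+c_2*x,\qquad\Delta(z)=z(1+\hat c_1(z))+c_0+\hat c_2(z).$$
*Assume that $\Delta$ has a zero with real part at least $\lambda\ge1$. Let $L\Phi=0$, $\Phi(0)=1$, and let $\Gamma>1$. Then $|\Phi|$ first reaches $\Gamma$ at a time $\tau\le\lambda^{-1}\log(2A\Gamma)$. Moreover, every absolutely continuous function $x$ with values in a Hilbert space satisfies*

$$\|x(t)-\Phi(t)x(0)\|\le2\Gamma\int_0^t\|Lx\|\qquad\text{for }t\le\tau.\tag{8}$$

*Proof.* Suppose that $|\Phi|\le\Gamma$ on $[0,s]$. Then $|\dot\Phi|\le\frac{100}{99}A\Gamma$ there. Let $\Psi=\Phi(\min\{\cdot,s\})$. The function $L\Psi$ vanishes on $[0,s]$ and is bounded by $\frac{100}{99}A\Gamma$ afterwards. Its Laplace transform is $\Delta\hat\Psi-(1+\hat c_1)$. Evaluating at the zero of $\Delta$ gives
$$\tfrac{99}{100}\le\tfrac{100}{99}A\Gamma e^{-\lambda s},$$
which proves the first assertion.

Next, define $F$ by $F+c_1*F=Lx$, so that $\int_0^t\|F\|\le2\int_0^t\|Lx\|$. Since $L(\Phi*F)=F+c_1*F$, uniqueness for linear Volterra equations gives $x=\Phi x(0)+\Phi*F$. This implies (8). ∎

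### 5.1 Moving Discs

**Theorem 5.1.** *Let $b$ be a scalar kernel that violates $(\mathcal H^b)$. There are closed discs $C(t)\subset\mathbb R^2$, with Lipschitz center and radius and with $C(0)=\{0\}$, such that* (2) *has both the zero solution and a nonzero Lipschitz solution.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Since $\hat G$ vanishes at infinity, there is $z_n$ with $\operatorname{Re}z_n=\lambda_n$ and $\operatorname{Re}\hat G(z_n)=-\epsilon_n$. Put
$$\gamma_n=1/\hat G(z_n),\qquad\beta_n=\overline{\hat G(z_n)}/\epsilon_n.$$
Then $\operatorname{Re}\beta_n=-1$, $\gamma_n\in\mathbb R_+\beta_n$, and $|\beta_n|,|\gamma_n|\le1/\epsilon_n$.

Let $S$ be the disc with center $w+q$ and radius $|q|$. The conditions $0\in S$ and $v\in-N_S(w)$ are, respectively,

$$|w+q|\le|q|,\qquad\langle v,q\rangle_{\mathbb R^2}=|v||q|.\tag{9}$$

Both hold if $q=\beta w$ with $\operatorname{Re}\beta=-1$, and $v\in\mathbb R_+q$.

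Fix $N\ge n_0$. We construct $v$ and $\beta$ in stages $n=N,N-1,\dots,n_0$, with $w$ determined by
$$\dot w+k*\dot w=v,\qquad w(0)=\epsilon_{N+1}^2.$$
Note that $|\dot w(t)|\le2\sup_{[0,t]}|v|$. Stage $n$ starts at a time $s$ such that

$$|w(s)|=\epsilon_{n+1}^2,\qquad|v|\le\epsilon_{n+1}\text{ on }[0,s].\tag{10}$$

Put $r=\epsilon_{n+1}^2$ and $\delta=\epsilon_{n+1}/4$. For $\theta\in\{0,1/10\}$, define a continuation $w_\theta$ in three phases.

1. On $[s,s+\delta]$, set $v=0$ and move $\beta$ affinely from $\beta_{n+1}$ to $\beta_n$. It then stays equal to $\beta_n$.
2. On $[s+\delta,s+2\delta]$, set $v=\theta\beta_nw/(\delta|\beta_n|)$.
3. After $s+2\delta$, set $v=\gamma_nw$.

*Claim: For one of the two values of $\theta$, the modulus $|w_\theta|$ reaches $\epsilon_n^2$ within time $\lambda_n^{-1}\log(80\epsilon_n^{-3})$ of the start of phase 3.*

*Proof of the Claim.* Let $W=\int_s^{s+2\delta}|\dot w_\theta|$. By (6) and (10), $W\le(\theta+\frac1{100})(r+W)$. Hence $W\le r/8$, and
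$$\Big|w_\theta(s+2\delta)-w(s)-\theta\frac{\beta_n}{|\beta_n|}w(s)\Big|\le\frac{\theta r}8+\frac{9r}{800}.$$
The difference $d=w_{1/10}-w_0$ therefore satisfies $|d(s+2\delta)|\ge0.065\,r$ and $\int_0^{s+2\delta}|\dot d|\le r/4$.

Apply Lemma 5.1 with $c_0=-\gamma_n$, $c_1=k$, $c_2=0$, $A=1/\epsilon_n$ and $\Gamma=40\epsilon_n^{-2}$. Here $\Delta(z_n)=0$. For $x=d(s+2\delta+\cdot)$, the function $Lx$ comes only from the history of $d$ before $s+2\delta$. So $\|Lx\|_1\le r/400$. By (8),
$$|x(\tau)|\ge0.06\,\Gamma r>2\epsilon_n^2,$$
which proves the Claim. □

Choose such a $\theta$, and end the stage at the first time when $|w|=\epsilon_n^2$. In phases 1 and 2 we have $|w|\le9r/8$ and $|v|\le\epsilon_{n+1}$. In phase 3 we have $|v|\le\epsilon_n$. Thus (10) holds for the next stage.

By (7), all the stages fit into $[0,T_0]$ if $n_0$ is large, independently of $N$. After the last stage, put $v=0$ and $\beta=\beta_{n_0}$.

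Throughout the construction $|\beta||\dot w|\le2$, and in phase 1 we have $|\dot\beta||w|\le9$. Hence $w$, $q=\beta w$ and $u=\int_0^\cdot v$ are Lipschitz uniformly in $N$. Along a subsequence $N\to\infty$, these functions converge uniformly and $v$ converges weakly in $L^2$.

The limits satisfy $w=u+b*u$, $q(0)=0$ and $\max|w|\ge\epsilon_{n_0}^2$. The first relation in (9) passes to the limit directly. So does the second, because weak lower semicontinuity gives $\int|v||q|\le\int\langle v,q\rangle$. Therefore $u\ne0$ and $0$ both solve (2) for the discs with center $w+q$ and radius $|q|$. ∎

### 5.2 Sets of Constant Shape

For $C(t)=f(t)-Z$ with $Z$ convex, problem (2) is the evolutionary variational inequality $\partial j(\dot u)+u+b*u\ni f$, where $j$ is the support function of $Z$. The criterion remains necessary in this class.

**Theorem 5.2.** *Let $b$ be a scalar kernel that violates $(\mathcal H^b)$. There are a compact ellipsoid $Z\subset\ell^2$ and a Lipschitz function $f$, with $f(0)=0$, such that* (2) *with $C(t)=f(t)-Z$ has two Lipschitz solutions.*

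*Proof.* Put $\mu_n=\min_{n_0\le m\le n}4^{n-m}\lambda_m$. Then $2\le\mu_n\le\lambda_n$ and $\mu_{n+1}\le4\mu_n$. Moreover,
$$\sum_{n\ge n_0}2^n/\mu_n\le2\sum_{n\ge n_0}2^n/\lambda_n.$$
Choose $z_n$ with $\operatorname{Re}z_n=\mu_n$ and $\operatorname{Re}\hat G(z_n)\le-\epsilon_n$. Necessarily $|z_n|\le2/\epsilon_n$. Define
$$t_n=105\sum_{j>n}\frac{2^j}{\mu_j},\qquad E_n(t)=\epsilon_n^{200}e^{z_n(t-t_n)},$$
so that $|E_n(t_{n-1})|=\epsilon_n^{95}$.

Take the trapezoidal function that equals $1$ on $[t_n-2^{n+1}/\mu_n,\,t_{n-1}]$ and has ramps of length $\epsilon_n^3$. Let $\chi_n$ be its 14th power. We work in $\ell^2(\mathbb C)$, indexed by $n\ge n_0$ and viewed as a real space. Set
$$v=(\chi_nE_n)_n,\qquad u=\int_0^\cdot v,\qquad w=u+b*u=G*v.$$

Since $|G|\le2\le\mu_n$, we have $|w_n|\le\min\{|E_n|,2\epsilon_n^{95}\}$. For $t\in[t_n,t_{n-1}+\epsilon_n^3]$,
$$|w_n(t)-\hat G(z_n)E_n(t)|\le2\int_{-\infty}^t(1-\chi_n)|E_n|\le(\epsilon_n^2+2\epsilon_n^3)|E_n(t)|.$$
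Therefore $\langle v_n,w_n\rangle\le-\frac12\epsilon_n\chi_n|E_n|^2$ for all $t\ge t_n$.

Fix $n>n_0$ and $t\in[t_n,t_{n-1}]$. Write $\epsilon=\epsilon_n$ and $M=|E_n(t)|$, so that $\epsilon^{200}\le M\le\epsilon^{95}$. Only $\chi_{n-1},\chi_n,\chi_{n+1}$ can be nonzero at $t$, and $\chi_n(t)=1$.

- If $\chi_{n+1}(t)\ne0$, then $|E_{n+1}(t)|\le2\epsilon^{190}\le2\epsilon^{-10}M$.
- If $\chi_{n-1}(t)\ne0$, then $\mu_n\le4\mu_{n-1}$ gives $M\ge\epsilon^{99}/2$. Hence $|E_{n-1}(t)|\le\epsilon^{100}\le2\epsilon M$.

Let $D=\operatorname{diag}(\epsilon_j^{14})$. The preceding bounds give

$$\langle v,w\rangle\le-\tfrac14\epsilon M^2,\qquad\epsilon^{14}M\le\|Dv\|\le M,\qquad\|D^{-1}w\|\le4\epsilon^{-38}M.\tag{11}$$

For the last one, the components $j>n$ contribute at most $\sum_{j>n}2\epsilon_j^{81}\le3\epsilon^{162}$.

Let $Z$ be the image of the closed unit ball under $D$. Put $\sigma=D^2v/\|Dv\|$ and $f=\sigma+w$. Then $v\in N_Z(\sigma)$, so $u$ solves (2). By (11),
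$$\|D^{-1}f\|^2=1+\frac{2\langle v,w\rangle}{\|Dv\|}+\|D^{-1}w\|^2\le1-\tfrac12\epsilon M+16\epsilon^{19}M\le1.$$
Thus $f(t)\in Z$, and $0$ is a second solution.

It remains to check that $\sigma$ is Lipschitz. For the three relevant indices $j$, we have $|\dot v_j|=O(\epsilon^{-6})\chi_j^{13/14}|E_j|$. Also $\epsilon_j^{14}|E_j|\le M$ wherever $\chi_j\ne0$. Consequently,
$$\|D\dot v\|=O(\epsilon^{-6})\|Dv\|^{13/14}M^{1/14}=O(\epsilon^{-7})\|Dv\|.$$
On these three components $D$ has norm $\epsilon_{n-1}^{14}=\epsilon^7$, so $\|\dot\sigma\|=O(1)$. Finally, $\sigma(t)\to0$ as $t\to0$. Hence $f$, extended by $f(0)=0$, is Lipschitz on $[0,t_{n_0}]$. ∎

## 6 Non-Existence

We keep the notation introduced at the start of Section 5, and we allow operator-valued kernels. Such a kernel acts componentwise on $\ell^2(\mathcal H)$, with the same passivity defect. Theorem 4.1 and the next result therefore show that $(\mathcal H^b)$ characterizes solvability in this space.

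**Theorem 6.1.** *Let $b$ violate $(\mathcal H^b)$. There is a Lipschitz moving set $C\colon I\rightrightarrows\ell^2(\mathcal H)$, with bounded closed convex values and $C(0)=\{0\}$, such that* (2) *has no solution on any interval $[0,T']$ with $T'>0$.*

The construction repeats a cycle. It adds a small perturbation in a new direction, amplifies the state, and compresses it onto a sphere. The perturbations prevent a solution from vanishing, but hardly change its direction. Meanwhile, the constraints exclude every fixed direction as $t\downarrow0$.

*Proof.* **The amplifiers.** Choose $z=\lambda_n+i\omega_n$ and a unit vector $\xi$ with $\operatorname{Re}\langle\hat G(z)\xi,\xi\rangle\le-\frac23\epsilon_n$. Then $|\omega_n|\le2/\epsilon_n$. Put $\xi_n=\hat G(z)\xi/\|\hat G(z)\xi\|$.

Let $L_n$ be the operator of Lemma 5.1 with the real coefficients
$$c_0=0,\qquad c_1=\operatorname{Re}c,\qquad c_2=-\omega_n\operatorname{Im}c,\qquad\text{where }c(t)=e^{-i\omega_nt}\langle k(t)\xi_n,\xi_n\rangle.$$
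For real $s>0$, we have $\Delta(s)=\operatorname{Re}\langle\hat G(s+i\omega_n)^{-1}\xi_n,\xi_n\rangle$. This is negative at $s=\lambda_n$ and tends to $+\infty$. So $\Delta$ has a real zero larger than $\lambda_n$. Set
$$\Gamma_n=4\epsilon_n^{-11},\qquad r_n=\epsilon_n^{20},\qquad R_n=2\Gamma_nr_n=8\epsilon_n^9.$$
Note that $r_{n-1}=\epsilon_n^{10}$. Lemma 5.1, with $\Gamma=\Gamma_n$ and $A=1/\epsilon_n$, gives a real function $\Phi_n$ and a time $\tau_n\le\lambda_n^{-1}\log(8\epsilon_n^{-12})$. By (7), $\sum\tau_n<\infty$.

**The moving set.** Regard $\mathcal E=\ell^2(\mathcal H_{\mathbb C})$ as a real Hilbert space. Identify $\ell^2(\mathcal H)$ with $\ell^2(\mathcal E)$ by relabeling components. Let $a_n\in\mathcal E$ have $n$-th component $\xi_n$ and all other components zero.

For a unit vector $a\in\mathcal E$, the map $x\mapsto a\otimes x=(x_ja)_j$ is an isometry from the real space $\ell^2$ into $\ell^2(\mathcal E)$. Denote its adjoint by $a^*$. Let $(e_j)$ be the standard basis of $\ell^2$, let $V_n=\overline{\operatorname{span}}\{e_j:j\ge n\}$, and let $B_n$ be the closed unit ball of $V_n$.

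We define a unit vector $a(t)\in\mathcal E$, a set $D(t)\subset\ell^2$ and a force $f(t)\in\ell^2$ on consecutive blocks $[t_n,t_{n-1}]$. Block $n$ starts with
$$a(t_n)=e^{i\omega_{n+1}\tau_{n+1}}a_{n+1},\qquad D(t_n)=r_nB_{n+1}.$$
It consists of the following five phases, where $\epsilon=\epsilon_n$ and $t_n'=t_n+3\epsilon^9$. Unless the table says otherwise, $a$ and $D$ are constant and $f=0$.

| Phase | Length | Definition |
|---|---|---|
| 1 | $\epsilon^9$ | $a=\cos\theta\,a(t_n)+\sin\theta\,a_n$, with $\theta$ affine from $0$ to $\pi/2$ |
| 2 | $\epsilon^9$ | $D=(1-\theta)r_nB_{n+1}+\theta R_nB_n$, with $\theta$ affine from $0$ to $1$ |
| 3 | $\epsilon^9$ | $f=\epsilon^{12}e_n$, so that $\int f=\epsilon r_ne_n$ |
| 4 | $\tau_n$ | $a=e^{i\omega_n(t-t_n')}a_n$ |
| 5 | $\epsilon^3$ | $D=R(t)B_n$, with $R$ affine from $R_n$ to $r_{n-1}$ |

The lengths are summable, so we can place the blocks in $[0,T_0]$ with $t_n\downarrow0$. After the last block, keep $a$ and $D$ constant and put $f=0$. In every phase, write $R(t)=\max_{x\in D(t)}\|x\|$.

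The set $C_0(t)=a(t)\otimes D(t)$, with $C_0(0)=\{0\}$, is $8$-Lipschitz. Put $F=\int_0^\cdot a\otimes f$ and
$$C(t)=C_0(t)-F(t)-(b*F)(t).$$
This moving set is Lipschitz because $f$ is bounded.

**The reduced equation.** Suppose that $u$ solves (2) on $[0,T']$. From now on, consider only blocks contained in $[0,T']$. The function $w=(u+F)+b*(u+F)$ has the form $w=a\otimes x$, with $x(t)\in D(t)$. Since $\dot u+a\otimes f=\dot w+k*\dot w$ and $a^*\dot w=\dot x$, we obtain
$$\nu:=f-g-\dot x\in N_{D(t)}(x),\qquad g:=a^*(k*\dot w).$$
Explicitly,
$$g(t)=\int_0^t\Big(\langle a(t),k(t-s)a(s)\rangle\,\dot x(s)+\langle a(t),k(t-s)\dot a(s)\rangle\,x(s)\Big)ds.$$
The coefficients are real scalars. For every orthogonal projection $\Pi$ of $\ell^2$, we therefore have
$$\Pi g=a^*\big(k*(a\otimes\Pi x)'\big),\qquad\|(a\otimes\Pi x)'\|\le\|\dot w\|.$$

*Claim 1: The coordinate $x_n$ vanishes until phase 3 of block $n$. Moreover, a.e.,*

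$$\dot x+\mu x=f-g,\qquad\text{where }\mu\ge0\text{ and }\mu=0\text{ if }\|x\|<R.\tag{12}$$

*Proof of Claim 1.* Before phase 2, the constraint imposes $x_n=0$. In phase 2 we have $x-x_ne_n\in D(t)$, so $\nu_nx_n\ge0$ and $\frac d{dt}|x_n|\le|g_n|$. Since $x_n$ starts at zero and has zero history, integration over this phase gives
$$\int|\dot x_n|\le2\int|g_n|\le\frac1{50}\int|\dot x_n|.$$
Hence $x_n=0$ there.

It follows that $x,\nu\in V_{n+1}$ in phases 1 and 2, and that $x,\nu\in V_n$ in the other phases. In each case, $D(t)$ meets the subspace in its ball of radius $R(t)$. This gives (12). □

We record two consequences of (12). At almost every time with $\mu>0$, the radial component of $\dot x$ equals $\dot R$ and is at most that of $f-g$. The tangential components agree. Thus

$$\|\dot x\|\le\|f-g\|+(\dot R)_-,\tag{13}$$

where $(\dot R)_-=\max\{-\dot R,0\}$. Next, $y=\Pi x$ satisfies $\frac d{dt}\|y\|+\mu\|y\|\le\|\Pi(f-g)\|$. Therefore

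$$y(s)=0\quad\Longrightarrow\quad\int_s^t\|\dot y\|\le2\int_s^t\|\Pi(f-g)\|.\tag{14}$$

*Claim 2: Let $\sigma_n\in[7\epsilon^6,8\epsilon^6]$ be the value of $-\dot R$ in phase 5 of block $n$. Then $\|\dot w\|=O(\epsilon^{12})$ before this block, $\|\dot w\|=O(\epsilon^8)$ before its phase 5, and $\|\dot w\|\le2\sigma_n$ up to its end.*

*Proof of Claim 2.* Put $\varphi=\|f\|+\|\dot a\|R+(\dot R)_-$. By (13), $\|\dot w\|\le\varphi+\|k\|*\|\dot w\|$. Since $\dot w$ is integrable, iteration gives $\|\dot w(t)\|\le2\operatorname{ess\,sup}_{[0,t]}\varphi$.

In block $n$, we have $\varphi\le2\epsilon^{11}$ in phases 1–3, $\varphi\le16\epsilon^8$ in phase 4, and $\varphi=\sigma_n$ in phase 5. In all earlier blocks, $\varphi\le8\epsilon_{n+1}^6=8\epsilon^{12}$. □

*Claim 3: Let $X$ be the value of $x$ at the end of phase 4, and let $\Pi_n$ be the projection onto $x(t_n)^\perp$. Then*
$$\|X\|\ge2r_{n-1},\qquad\|X\|\ge\Gamma_n\big(\|x(t_n)\|-r_n/10\big),\qquad\|\Pi_nX\|=O(\epsilon\Gamma_nr_n).$$

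*Proof of Claim 3.* For $y=\Pi x$, put
$$W(y)=\int_{t_n}^{t_n'}\|\dot y\|,\qquad U(y)=\int_{t_n}^{t_n'}\|(a\otimes y)'\|.$$
Since $a$ turns through the angle $\pi/2$, we have $U(y)\le3W(y)+2\|y(t_n)\|$. By (6) and Claim 2,
$$\int_{t_n}^{t_n'}\|\Pi(f-g)\|\le\frac{U(y)}{100}+O(\epsilon r_n).$$
We consider three projections.

- For $y=x$, inequality (13) gives $W(x)\le r_n/40$, and hence $U(x)\le3r_n$. In particular, $\mu=0$ in phase 3.
- For $y=\Pi_nx$, inequality (14) gives $W(y)=O(\epsilon r_n)$. Hence $\|y(t_n')\|+U(y)=O(\epsilon r_n)$.
- The function $y=x_ne_n$ has zero history at the start of phase 3, and $\dot x_n=f_n-g_n$ during that phase. Hence $U(y)=W(y)\le\frac{100}{99}\epsilon r_n$ and $x_n(t_n')\ge\frac{98}{99}\epsilon r_n$.

In phase 4, the vector $a(t)$ lies in the $n$-th component of $\mathcal E$. Before $t_n$, that component of $a$ is zero. Since $k$ acts componentwise, the history before $t_n$ does not contribute to $g$ in this phase.

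As long as $\|x\|<R_n$, we have $\mu=0$. By (12), the function $L_n[y(t_n'+\cdot)]$ then comes only from the history on $[t_n,t_n']$. Its $L^1$ norm is therefore at most $U(y)/100$. By (8),
$$\|y(t)-\Phi_n(t-t_n')y(t_n')\|\le\Gamma_nU(y)/50.$$
For $y=x$, this gives $\|x(t)\|\le1.1\,\Gamma_nr_n<R_n$. By continuity, the estimate holds throughout phase 4.

At the end of that phase, $|\Phi_n|=\Gamma_n$. The three choices of $y$ now give the three assertions, since $\Gamma_n\epsilon r_n=4r_{n-1}$. □

*Claim 4: We have $\|x(t_{n-1})\|=r_{n-1}$. The component of $x(t_{n-1})$ orthogonal to $X$ has norm $O(\epsilon r_{n-1})$.*

*Proof of Claim 4.* In phase 5, Claim 2 gives $\|g\|\le\sigma_n/50$. The nonnegative function $R-\|x\|$ therefore decreases wherever it is positive.

If this function were positive at $t_{n-1}$, it would be positive throughout the phase, and $\mu$ would vanish there. By (6) and Claim 2, the variation of $x$ in phase 5 would be $O(\epsilon^8\epsilon^3)=O(\epsilon r_{n-1})$. This is incompatible with $\|X\|\ge2r_{n-1}$ and $\|x(t_{n-1})\|\le r_{n-1}$. The first assertion follows.

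For the second, apply (14) in phase 5 to the projection $y$ of $x$ onto $X^\perp$. With (6) and Claim 2, this gives $\int\|\dot y\|\le\frac1{50}\int\|\dot y\|+O(\epsilon^{11})$. □

**The contradiction.** Claim 4 holds in every block, so $\|x(t_n)\|=r_n$ for all large $n$. By Claims 3 and 4, the lines spanned by $x(t_n)$, $X$ and $x(t_{n-1})$ make angles $O(\epsilon_n)$ with one another.

Let $P_n$ be the orthogonal projection onto $\mathbb Rx(t_n)$. Then $\|P_n-P_{n-1}\|=O(\epsilon_n)$. So $P_n$ converges in operator norm to an operator of norm one. But $x(t_n)\in V_{n+1}$, so $P_n\to0$ strongly. This is a contradiction. ∎

## 7 Classes of Kernels

We now evaluate the criterion. The first case below is the passive one, which corresponds to the classical hypotheses for Volterra inclusions.

**Proposition 7.1.**

- (i) *Let $b=b_1-b_2$, where the kernel $b_1$ has bounded variation and $b_2$ is a nonnegative nonincreasing scalar kernel. Then $\eta(\lambda)=0$ for large $\lambda$.*
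- (ii) *A nonnegative nonincreasing scalar kernel satisfies $(\mathcal H^b)$ if and only if*
$$\int_0^1\frac{dt}{t(1+b(t))}=\infty.$$
- (iii) *Let $\omega_j=\exp(2^j)$ and $c>0$. The kernel $b(t)=ce^{-t}\sum_{j\ge1}8^j\omega_j^{-1}\sin(\omega_jt)$ is Hölder continuous of every order below one, and it violates $(\mathcal H^b)$.*

*Proof.* For a scalar kernel and $z=\lambda+i\omega$,

$$|z|^2\operatorname{Re}\hat G(z)=\lambda(1+\operatorname{Re}\hat b(z))-S_b(\omega),\qquad S_b(\omega)=\omega\int_0^\infty e^{-\lambda t}b(t)\sin(\omega t)\,dt.\tag{15}$$

For $\lambda\ge\lambda_*$, the first term lies in $[3\lambda/4,5\lambda/4]$. If $b$ is nonnegative and nonincreasing, integration by parts gives
$$S_b(\omega)=\int_0^\infty(1-\cos\omega t)\,d\big(-e^{-\lambda t}b(t)\big)\ge0.$$

(i) The function $z\hat b_1(z)$ is bounded, and $S_{b_2}\ge0$. Hence $|z|^2\operatorname{Re}\langle\hat G(z)\xi,\xi\rangle\ge3\lambda/4-O(1)$ for unit vectors $\xi$ and large $\lambda$.

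(ii) By (i), we may assume that $b$ is unbounded. Let $\tau(\lambda)>0$ be the measure of $\{b>\lambda\}$. Then $\lambda\tau(\lambda)\to0$.

Splitting $b=\min\{b,\lambda/4\}+(b-\lambda/4)_+$ gives $S_b(\omega)\le\lambda/2+\omega^2\tau(\lambda/4)\|b\|_1$. In the other direction, let $\tau=\tau(8\lambda)$. For $t\ge\tau/2$, the mean of $1-\cos\omega t$ over $\omega\in[0,4/\tau]$ is at least $1/2$. So the mean of $S_b$ is at least $4\lambda e^{-\lambda\tau/2}$, which exceeds $3\lambda$ for large $\lambda$. By (15), for large $\lambda$,
$$\tau(8\lambda)^2\le\eta(\lambda)\le\|b\|_1\,\tau(\lambda/4).$$
The conclusion follows from Fubini's theorem, since for large $\lambda_0$
$$\int_{\lambda_0}^\infty\frac{\log(1/\tau(\lambda))}{\lambda^2}\,d\lambda=\int_0^1\frac{dt}{t\max\{\lambda_0,b(t)\}}.$$

(iii) Hölder continuity follows from $\sum8^j\omega_j^{\gamma-1}<\infty$ for $\gamma<1$. With $s=\lambda+1$ and $\omega>0$,
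$$S_b(\omega)=\frac{c\,\omega}2\sum_j\frac{8^j}{\omega_j}\Big(\frac s{s^2+(\omega-\omega_j)^2}-\frac s{s^2+(\omega+\omega_j)^2}\Big),$$
and every term is nonnegative. Let $j$ be the least index with $c\,8^j\ge15\lambda^2$. For large $\lambda$ we have $\omega_j\ge s$, and hence $S_b(\omega_j)\ge c\,8^j/(5\lambda)\ge3\lambda$. By (15), $\eta(\lambda)\ge\omega_j^{-2}$. Thus $\log(1/\eta(\lambda))=O(\lambda^{2/3})$, and (3) fails. ∎

**Remark 7.1.** The sign of a singularity matters. Let $0<\gamma<1$. The kernel of the fractional Zener solid, which behaves like $-t^{\gamma-1}$, falls under (i). The kernel $ct^{\gamma-1}e^{-t}$ violates $(\mathcal H^b)$ for every $c>0$, although it satisfies the monotonicity condition imposed on the relaxation operator in [10]. Passive materials always satisfy $(\mathcal H^b)$, so the counterexamples concern non-passive laws.

## 8 An Application to Frictional Contact with Long Memory

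We consider the contact problem of [10, Section 7] with the linear constitutive law
$$\sigma(t)=\mathcal A\varepsilon(u(t))+\int_0^t\mathcal B(t-s)\varepsilon(u(s))\,ds.$$
The elasticity tensor $\mathcal A$ is bounded, symmetric and uniformly positive definite. The coefficients of $\mathcal B$ are only assumed to lie in $L^1(\mathbb R_+;L^\infty(\Omega))$.

The body $\Omega$ is a bounded Lipschitz domain whose boundary is divided into a clamped part $\Gamma_D$ of positive measure, a loaded part $\Gamma_N$ and a contact part $\Gamma_C$. We also allow the periodic layer $(\mathbb R/\mathbb Z)^2\times\,]0,1[$, with $\Gamma_C=\{x_3=0\}$, $\Gamma_D=\{x_3=1\}$ and $\Gamma_N=\emptyset$.

By Korn's inequality,
$$V=\{v\in H^1(\Omega)^d:\ v=0\text{ on }\Gamma_D,\ v_\nu=0\text{ on }\Gamma_C\}$$
is a Hilbert space for $\langle u,v\rangle_V=\int_\Omega\mathcal A\varepsilon(u):\varepsilon(v)$. Given a body force $f_0$, a traction $f_2$ and a friction bound $f_3\ge0$, define
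$$\langle b(t)u,v\rangle_V=\int_\Omega\mathcal B(t)\varepsilon(u):\varepsilon(v),$$
$$\langle f(t),v\rangle_V=\int_\Omega f_0(t)\cdot v+\int_{\Gamma_N}f_2(t)\cdot v,\qquad j(t,v)=\int_{\Gamma_C}f_3(t)\|v_\tau\|.$$

**Problem 8.1.** Find an absolutely continuous $u\colon I\to V$ with $u(0)=0$ such that, for a.e. $t$ and all $v\in V$,
$$\langle u+b*u,v-\dot u\rangle_V+j(t,v)-j(t,\dot u)\ge\langle f,v-\dot u\rangle_V.$$

We call the data *admissible* if $f_0(0)=0$, $f_2(0)=0$, and $f_0,f_2,f_3$ belong to $W^{1,p}(I;L^2)$ on their respective domains, for some $p>1$.

**Theorem 8.1.**

- (i) *If $(\mathcal H^b)$ holds, then Problem 8.1 has a unique solution for all admissible data.*
- (ii) *Let $\Omega$ be the periodic layer, let $\mathcal A$ be homogeneous and isotropic, and let $\mathcal B(t)=b(t)\mathcal A$ with a scalar kernel $b$. Then Problem 8.1 has a unique solution for all admissible data if and only if $(\mathcal H^b)$ holds.*

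*Proof.* (i) Let $Z(t)\subset V$ be the closed convex set with support function $j(t,\cdot)$. Problem 8.1 says that $\dot u\in N_{Z(t)}(f-u-b*u)$. This is (2) with $C(t)=f(t)-Z(t)$, and $0\in C(0)$. By the trace theorem,
$$\operatorname{Haus}(Z(t),Z(s))=\sup_{\|v\|_V\le1}|j(t,v)-j(s,v)|\le c\,\|f_3(t)-f_3(s)\|_{L^2(\Gamma_C)}.$$
Thus $(\mathcal H^C_p)$ holds, and Theorem 4.1 applies.

(ii) Suppose that $(\mathcal H^b)$ fails. Let $m(t)$ and $R(t)$ be the center and radius of the discs in Theorem 5.1, and let $\mu>0$ be the shear modulus. Take the spatially constant data
$$f_0=(2\mu m(t),0),\qquad f_3=\mu R(t).$$
They are Lipschitz in time and vanish at $t=0$.

Define $h\colon I\to\mathbb R^2$ by $h+b*h=m$. Then $h$ is Lipschitz and $h(0)=0$. Let $y$ be either of the two solutions in Theorem 5.1, put $w=y+b*y$, and set
$$u(t,x)=\big((1-x_3)y(t)+x_3(1-x_3)h(t),\,0\big)\in\mathbb R^2\times\mathbb R.$$
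Then $u(t)\in V$. Up to symmetry, the only nonzero stress components are
$$(\sigma_{13},\sigma_{23})=\mu\big((1-2x_3)m-w\big).$$
Hence $\operatorname{div}\sigma+f_0=0$.

On $\Gamma_C$ we have $u_\tau=y$ and $-\sigma_\tau=\mu(m-w)$. The inclusion $\dot y\in-N_{C(t)}(w)$ means that $|m-w|\le R$ and $\langle m-w,\dot y\rangle=R|\dot y|$. These relations are Tresca's law:
$$\|\sigma_\tau\|\le f_3,\qquad-\sigma_\tau\cdot\dot u_\tau=f_3\|\dot u_\tau\|.$$
By Green's formula, $u$ solves Problem 8.1. The two choices of $y$ give two different solutions for the same data. ∎

**Remark 8.1.** The example in (ii) uses a friction bound that vanishes at $t=0$, as is assumed in [10]. We do not claim that $(\mathcal H^b)$ is necessary for every body, or for friction bounds that stay away from zero.
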